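# A Convexity Proof of the Corrected Fritz John Sufficiency Theorem for Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the Fritz John sufficiency theorem of Husain and Srivastav for fixed-endpoint control problems, in which the objective is pseudoconvex and the weighted constraint functionals are semi-strictly pseudoconvex and quasiconvex. Exchanging two arcs at one instant shows that these hypotheses, imposed on the whole space of arcs, make the Lagrangian convex. One chain of inequalities then gives optimality. The theorem needs a condition that its original proof uses tacitly: either the multiplier of the objective is positive, or the weighted inequality constraint is strictly pseudoconvex. An example shows that the statement is false if this condition is omitted. Under the same condition, the same chain gives weak duality and, when suitable multipliers exist, strong and strict converse duality.

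**Keywords:** Fritz John Conditions; Control Problem; Integral Functional; Generalized Convexity; Duality

## 1. Introduction

In control models of production, investment or flight, candidate policies are usually found by solving a system of multiplier conditions. A sufficiency theorem certifies that such a candidate is optimal.

Multiplier conditions for constrained control problems go back to Berkovitz [1], and their Fritz John form appears in Chandra et al. [2]. Mangasarian [3] proved sufficiency under convexity, and Mond and Hanson [4] developed the corresponding duality. In mathematical programming, sufficient conditions of Fritz John type were studied by Craven [5] and by Weir and Mond [6], among others. Husain and Srivastav [7, Theorem 1] stated such a result for control problems under generalized convexity. Their proof follows the classical pattern of [8]. It assumes that a better arc exists, derives three first-variation inequalities, records when each is strict, and adds them to reach a contradiction.

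The present note shows that the control problem needs no such term-by-term treatment, because all three functionals are convex. Their weighted sum is therefore minimized wherever it is stationary.

The principle behind this reduction comes from mathematical economics. Debreu and Koopmans [9] showed that a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex term. Monteiro [10] showed that a quasiconcave separable utility on an atomless space is concave. Lemma 1 below is a version of the latter fact for arcs with fixed ends, and it is proved in full. Neither this principle nor the use of a convex Lagrangian [3] is claimed as new. The contribution is to derive the theorem of [7] from them.

One qualification is necessary. If the multipliers obey only the usual sign and nontriviality conditions, **the statement in [7] is false** (Example 1). We prove it under condition (N) of Section 3, which is exactly what the original proof needs in order to obtain a strict inequality.

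## 2. The Control Problem and Preliminaries

Let $I=[a,b]$ with $a<b$. Let $f$, $g$ and $h$ be continuously differentiable on $I\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R$, $\mathbb R^p$ and $\mathbb R^n$ respectively. Subscripts $x$ and $u$ denote gradients or Jacobian matrices, and vector inequalities are componentwise. The problem is

**(CP):** Minimize $\displaystyle F(x,u)=\int_I f(t,x,u)\,dt$ subject to

$$x(a)=\alpha,\qquad x(b)=\beta, \tag{1}$$

$$\dot x=h(t,x,u),\qquad t\in I, \tag{2}$$

$$g(t,x,u)\le 0,\qquad t\in I. \tag{3}$$

Let $W$ be the affine space of *arcs* $w=(x,u)$ in which $u$ is piecewise continuous and $x$ is continuously differentiable and satisfies (1). The proofs are unchanged if $x$ is allowed finitely many corners. Functions that differ at finitely many points are identified.

The Fritz John conditions at an arc $\bar w=(\bar x,\bar u)$ involve a number $r$, a piecewise smooth $y:I\to\mathbb R^p$ and a continuous, piecewise smooth $z:I\to\mathbb R^n$. With the data evaluated along $\bar w$, they require for $t\in I$ that

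$$rf_x+g_x^Ty+h_x^Tz+\dot z=0, \tag{4}$$

$$rf_u+g_u^Ty+h_u^Tz=0, \tag{5}$$

$$y^Tg=0, \tag{6}$$

$$r\ge0,\qquad y(t)\ge 0, \tag{7}$$

$$(r,y(t),z(t))\ne0. \tag{8}$$

Put

$$G_y(w)=\int_I y^Tg(t,x,u)\,dt,\qquad H_z(w)=\int_I z^T\big(h(t,x,u)-\dot x\big)\,dt,$$

and let $L=rF+G_y+H_z$ be the Lagrangian. Integration by parts gives

$$H_z(w)=z(a)^T\alpha-z(b)^T\beta+\int_I\big(z^Th(t,x,u)+\dot z^Tx\big)\,dt .$$

Thus $F$, $G_y$, $H_z$ and $L$ all have the form

$$\Phi(w)=c+\int_I\varphi(t,w(t))\,dt, \tag{9}$$

in which $\dot x$ does not occur. Here $\varphi$ and its gradient $\varphi_w$ are bounded on bounded sets, and are continuous except at finitely many values of $t$. The directional derivative of such a functional is $\Phi'(v)d=\int_I\varphi_w(t,v)^Td\,dt$.

The integrand of $L$ is $rf+y^Tg+z^Th+\dot z^Tx$. Its gradients in $x$ and $u$ are the left sides of (4) and (5), so these conditions give

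$$L'(\bar w)=0. \tag{10}$$

## 3. Sufficiency of the Fritz John Conditions

**Definitions.** 1) A functional $\Phi$ on $W$ is *quasiconvex* if, on every segment, it is at most the larger of its two end values. For differentiable functionals this is equivalent to the gradient form used in [7], namely that $\Phi(w)\le\Phi(v)$ implies $\Phi'(v)(w-v)\le0$; see [8, Chapter 9], applied on lines.

2) $\Phi$ is *pseudoconvex* if $\Phi'(v)(w-v)\ge0$ implies $\Phi(w)\ge\Phi(v)$ for all $v,w\in W$. It is *strictly pseudoconvex* if the conclusion is strict whenever $w\neq v$.

3) In [7], semi-strict pseudoconvexity means strict pseudoconvexity of $G_y$ for nonnegative, nonzero weights. This may refer to all weights or to the given multiplier. To cover both readings, we call $G_y$ *semi-strictly pseudoconvex* if either of the following holds:

- **(S₁)** $G_\eta$ is strictly pseudoconvex for every piecewise smooth $\eta$ with $\eta(t)\ge0$ and $\eta(t)\ne0$ for all $t$.
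- **(S₂)** Either $y\equiv0$ or $G_y$ is strictly pseudoconvex.

(Strict pseudoconvexity cannot hold for every $\eta\ge0$ with $\eta\not\equiv0$. If $\eta$ vanishes on a subinterval, then $G_\eta$ does not depend on the control there.)

Quasiconvex and pseudoconvex functionals both satisfy

$$\Phi(\mu)\le\max\{\Phi(v),\Phi(w)\},\qquad \mu=\tfrac12(v+w). \tag{11}$$

In the pseudoconvex case this holds because one of the opposite numbers $\Phi'(\mu)(v-\mu)$ and $\Phi'(\mu)(w-\mu)$ is nonnegative. For the same reason, (11) is strict if $\Phi$ is strictly pseudoconvex and $v\ne w$.

**Lemma 1 (Exchange).** *A functional of the form (9) that satisfies (11) for all $v,w\in W$ is convex on $W$.*

**Proof.** Fix $v,w\in W$ with midpoint $\mu$. For smooth $\theta:I\to[0,1]$, the arcs $\theta w+(1-\theta)v$ and $\theta v+(1-\theta)w$ lie in $W$ and also have midpoint $\mu$. Apply (11) to them, and let $\theta$ tend pointwise to the indicator function of $[a,\tau]$. Bounded convergence gives

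$$\Phi(\mu)\le\max\{A(\tau),\ \Phi(v)+\Phi(w)-A(\tau)\},$$

where

$$A(\tau)=c+\int_a^\tau\varphi(t,w)\,dt+\int_\tau^b\varphi(t,v)\,dt .$$

The continuous function $A$ runs from $\Phi(v)$ to $\Phi(w)$, so it equals their mean at some $\tau$. This choice gives $\Phi(\mu)\le\frac12(\Phi(v)+\Phi(w))$. Being midpoint convex and continuous on segments, $\Phi$ is convex. ∎

**Theorem 1 (Sufficiency).** *Let $\bar w$ be feasible for (CP) and satisfy (4)–(7) with multipliers $(r,y,z)$. Assume that*

- **(A)** *$F$ is pseudoconvex, $G_y$ is semi-strictly pseudoconvex and $H_z$ is quasiconvex;*
- **(N)** *either $r>0$ or $G_y$ is strictly pseudoconvex.*

*Then $\bar w$ is an optimal solution of (CP).*

**Proof.** By Lemma 1, $F$ and $H_z$ are convex. So is $G_y$: directly under (S₂), and under (S₁) as the limit of $G_{y+\varepsilon(1,\dots,1)}$ as $\varepsilon\downarrow0$. Hence $L$ is convex, and by (10) it is minimized over $W$ at $\bar w$.

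Let $w\ne\bar w$ be feasible, and put $\mu=\frac12(w+\bar w)$. By (2), (3), (6) and (7),

$$G_y(w)\le G_y(\bar w),\qquad H_z(w)\le H_z(\bar w). \tag{12}$$

By (11), neither $G_y$ nor $H_z$ is larger at $\mu$ than at $\bar w$. Therefore

$$0\le L(\mu)-L(\bar w)\le r\big[F(\mu)-F(\bar w)\big]\le\frac r2\big[F(w)-F(\bar w)\big]. \tag{13}$$

If $G_y$ is strictly pseudoconvex, the middle inequality is strict, which forces $r>0$. Thus $r>0$ under either alternative of (N), and $F(w)\ge F(\bar w)$. ∎

Theorem 1 of [7] has (8) in place of (N). The next example shows that (8) is not enough.

**Example 1.** Take $I=[0,1]$, $n=m=p=1$ and $\alpha=\beta=0$. Let $k\ge0$ be continuously differentiable and vanish on $[\frac12,1]$. Put

$$f=(u-1)^2,\qquad g=x^2+u^2-u,\qquad h=k(t)u .$$

The arc $\bar w=(0,0)$ is feasible and satisfies (4)–(8) with $r=0$, $y=k$ and $z=1$. The functional $F$ is convex, $H_z=\int_I ku\,dt$ is linear, and $G_\eta$ is strictly convex for every positive $\eta$. So (A) holds with (S₁).

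Now let $u:I\to[0,1]$ be smooth, not identically zero, and supported in $(\frac12,1)$. Then $(0,u)$ is feasible and $F(0,u)<1=F(\bar w)$. Hence $\bar w$ is not optimal.

For $k\equiv0$, (S₂) holds as well, so the statement with (8) fails under both readings. For $k\not\equiv0$, the example shows that under (S₁) it is not even enough to add the assumption $y\not\equiv0$.

**Remark 1.** Condition (N) is automatic in each of the following situations.

(a) Under either reading, it holds if $(r,y(t))\ne0$ for all $t$. In particular, if the inequality $(r,y(t))\ge0$ of [7] is taken to mean "nonnegative and nonzero", as in the notation of [8], then Theorem 1 proves that statement with no added hypothesis.

(b) Under (S₂), it holds unless $r=0$ and $y\equiv0$. In that excluded case, conditions (4)–(8) involve neither $f$ nor $g$.

(c) Under (S₂), it follows from (4), (5), (7) and (8) when the linearized state equation is surjective, as assumed for the necessary conditions in [7]. Precisely, suppose that every continuous function $I\to\mathbb R^n$ equals $\dot\xi-h_x\xi-h_u\nu$ for some variation $d=(\xi,\nu)$ with $\xi(a)=\xi(b)=0$. Choose $d$ so that this function is $z$. If $r=0$ and $y\equiv0$, then (10) gives $0=H_z'(\bar w)d=-\int_I|z|^2dt$, contrary to (8).

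**Remark 2.** The proof uses the pseudoconvexity of $F$ only through (11), so quasiconvexity of $F$ suffices. It also shows that $\bar w$ minimizes the Lagrangian over all of $W$, which the argument of [7] does not show.

## 4. Fritz John Type Duality

Consider the dual of [7], with (N) in place of (8) and with $\dot z$ carrying the sign that it has in (4).

**(FCD):** Maximize $F(\bar w)$ over $\bar w\in W$ and $(r,y,z)$, subject to (4), (5), (7), (N) and

$$G_y(\bar w)\ge0,\qquad H_z(\bar w)\ge0. \tag{14}$$

With (8) instead of (N), the point $(\bar w,r,y,z)$ of Example 1 would be dual feasible and would violate weak duality.

**Theorem 2 (Weak Duality).** *Let $w$ be feasible for (CP), let $(\bar w,r,y,z)$ be feasible for (FCD), and assume (A). Then $F(w)\ge F(\bar w)$. The inequality is strict if $F$ is strictly pseudoconvex and $w\ne\bar w$.*

**Proof.** We may assume $w\ne\bar w$. In the proof of Theorem 1, condition (6) and the feasibility of $\bar w$ served only to give (12). Here (12) follows from (14), because $G_y(w)\le0$ and $H_z(w)=0$. So (13) holds with $r>0$, and $F(w)\ge F(\bar w)$. If $F$ is strictly pseudoconvex, then (13) and the strict form of (11) give

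$$F(\bar w)\le F(\mu)<\max\{F(w),F(\bar w)\}=F(w).\qquad ∎$$

**Theorem 3 (Strong and Strict Converse Duality).** *Let $\bar w$ be feasible for (CP) and have multipliers $(r,y,z)$ satisfying (4)–(7) and (N). Assume (A) for the multipliers of every feasible point of (FCD). Then $(\bar w,r,y,z)$ solves (FCD), and the two optimal values are equal. If $F$ is strictly pseudoconvex, every solution of (FCD) has $\bar w$ as its arc.*

**Proof.** Conditions (2) and (6) give (14), so $(\bar w,r,y,z)$ is dual feasible with value $F(\bar w)$. By Theorem 1, this is the optimal value of (CP). By Theorem 2, no dual feasible point has a larger value. If $F$ is strictly pseudoconvex, any dual feasible point with a different arc has a smaller value. ∎

The second-order converse duality theorem [7, Theorem 5] is not considered here.

## 5. Relation to Mathematical Programming

Lemma 1 depends on dividing the time interval, and it fails for static problems. For instance, $u+u^3$ is strictly pseudoconvex on $\mathbb R$ but not convex. By the lemma, $\int_I(u+u^3)\,dt$ is then not even quasiconvex. Pseudoconvexity and quasiconvexity thus enlarge the class of convex functions in nonlinear programming, but not the class of convex functionals (9) on $W$.

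For static problems, or for hypotheses imposed at $\bar w$ alone, the classical argument of [7, 8] remains the appropriate one. Suppose that, at $\bar w$, the objective $F$ is pseudoconvex, $G_y$ and $H_z$ are quasiconvex, and (7), (10) and (N) hold. If $w\ne\bar w$ satisfies (12) and $d=w-\bar w$, then

$$rF'(\bar w)d=-G_y'(\bar w)d-H_z'(\bar w)d\ge0,$$

with strict inequality under the second alternative of (N). Hence $F'(\bar w)d\ge0$, and so $F(w)\ge F(\bar w)$.

Since the classical argument can be condensed in this way, the simplification in Section 3 is one of structure rather than length. At the cost of Lemma 1, the three generalized convexity hypotheses become ordinary convexity, and the three first-variation estimates become the single fact that a stationary point of a convex functional is a minimum.

## 6. Conclusion

Under condition (N), the Fritz John sufficiency theorem of [7] follows from an exchange of two arcs and the chain (13). The condition cannot be omitted. The same chain gives weak duality for the corrected dual and, when multipliers satisfying (N) exist, the strong and strict converse duality statements of Theorem 3.
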